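\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\so}{\mathfrak{so}}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\Feat}{Feat}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Learnability Forces Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Occam's Razor tells us to prefer simple hypotheses, and Goodman's riddle shows how hard it is to say which ones those are. Aaronson, Lee and Li recently explained out-of-distribution (OOD) generalization by postulating that simple means \emph{sparse}.

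We show that, for a learner with no preferred coordinates, sparsity follows from learnability. Take any family of real-analytic hypotheses, in all input dimensions, that is closed under affine substitutions. If its one-variable members have finite pseudo-dimension, then every member is a function of boundedly many polynomials of bounded degree, however many inputs it has. Degree $p$ suffices as soon as the pseudo-dimension in a single dimension $n$ is below $\binom{n+p+1}{n}$, and this threshold is exact. For classifiers of finite VC-dimension, the same structure holds locally along smooth decision boundaries.

At the bottom of this hierarchy no smoothness is needed: families of measurable classifiers with subquadratic VC-dimension consist, up to null sets, of subspace juntas. As a consequence, the sparsity assumption in the OOD guarantee can be replaced by invariance.
\end{abstract}

\section{Introduction}

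Seven centuries ago, William of Ockham advised against positing more things than are needed. He did not say how to count them. Goodman \cite{goodman} showed that the count depends on vocabulary: ``all emeralds are green'' becomes complicated in a language whose basic words are ``grue'' and ``bleen.''

Computational learning theory supplied a count that ignores vocabulary, namely the VC-dimension \cite{blumer}. But this measures classes, and by itself it says nothing about their members. Every function, however perverse, belongs to a class of VC-dimension zero. That does not matter when the training and test distributions agree. When they differ, we need to know what an individual hypothesis can depend on.

Aaronson, Lee and Li \cite{all} therefore added a second premise. They assume that each hypothesis depends on a few features, or is a \emph{subspace junta}, meaning a function of a few linear combinations of features. They prove that such hypotheses transfer whenever the two distributions overlap on the features in use. Their examples of learnable classes are built from subspace juntas and from Boolean combinations of a few polynomial threshold functions.

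Is the second premise one choice among many? Could some quite different notion of simplicity, equally indifferent to coordinates, be just as learnable? We show that, for analytic hypotheses, there is no alternative: every learnable family consists of functions of a few low-degree polynomials. The growth of its sample complexity bounds their degree, and subspace juntas are the case of degree one.

By ``indifferent to coordinates'' we mean that rescaling, copying, freezing or linearly mixing the inputs of a hypothesis gives another hypothesis. Halfspaces have this property. So do polynomial threshold functions, intersections of a fixed number of them, and neural networks with fixed hidden layers and an unrestricted first layer. One cannot demand indifference to \emph{every} change of vocabulary, since composing a nonconstant classifier with all polynomial curves already shatters every finite subset of the line.

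\subsection{Our Approach}

Consider two functions on $\R^N$:
\[
f_1(x)=\sum_i x_i^2, \qquad f_2(x)=\sum_i e^{x_i}.
\]
Both have short descriptions, and both depend on all $N$ directions. The difference appears when we restrict them to lines. The restrictions of $f_1$ are parabolas, which have three parameters. The restrictions of $f_2$ are sums $\sum_i a_ie^{b_it}$, which have $2N$. Thus a family that contains $f_2$ for every $N$ is unlearnable already in one variable.

Now suppose that the restrictions of some $f$ to lines have only $d$ parameters. Then, locally, they all solve a single ordinary differential equation of order at most $d$. So $f(a+v)$ is determined by $f(a)$ and the first $d-1$ derivatives of $f$ at $a$ in the direction $v$. These derivatives are \emph{polynomials} in $v$, and they are our first candidates for the features of $f$.

These candidates may have needlessly high degree, and they describe $f$ only locally. We address both problems by breaking them into pieces that behave like generic polynomials. A generic piece of degree $e$ that $f$ really uses contributes $\binom{n+e}{n}$ parameters to the restrictions of $f$ to $\R^n$, which bounds $e$. Generic pieces also have irreducible complex level sets, which makes the description global.

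\subsection{Our Results}

Call a family $\F=(\F_n)_{n\ge1}$ of classes on $\R^n$ \emph{basis-free} if it is closed under affine substitutions. Call $f$ a \emph{$(k,p)$-junta} if it is a function of $k$ polynomials of degree at most $p$.

\paragraph{Polynomial juntas.}
Our main result is Theorem~\ref{thm:main}. If a basis-free family of real-analytic functions satisfies
\[
\Pdim(\F_n)<\binom{n+p+1}{n}
\]
for one value of $n$, then all its members, in all dimensions, are $(k,p)$-juntas with $k=k(n,p)$. In particular, finite pseudo-dimension on the line forces polynomial juntas, and growth $o(n^{p+1})$ forces degree at most $p$. The conclusion holds at every point, and involves no distribution. The threshold cannot be raised by $1$.

For classifiers we prove the corresponding statement near a dense open set of smooth boundary points. An example shows that the global statement is then false for $p\ge2$. Our bound on $k$ is very large in general, although a local description needs only $\Pdim(\F_1)-1$ polynomials.

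\paragraph{Sparse hypotheses and subspace juntas.}
For the two kinds of sparsity in \cite{all} we obtain optimal bounds, up to constants, for arbitrary Borel classifiers and up to null sets. Let a class on $\R^n$ have VC-dimension $d$. If it is invariant under permuting the features and changing their units, then its members depend on $k$ features, where $k\log_2(2n/k)\le3d$ (Theorem~\ref{thm:sparse}). If it is affine-invariant, then its members are $O(d/n)$-subspace juntas (Theorem~\ref{thm:subspace}). For basis-free families there is a gap: either $\VCdim(\F_n)>n^2/20$ for every $n$, or all members are $k$-subspace juntas for a fixed $k$ (Corollary~\ref{cor:gap}).

\paragraph{OOD generalization.}
It follows that consistent hypotheses from these classes transfer to every test distribution that overlaps the training distribution on a few features (Theorem~\ref{thm:ood}). The features are supplied by the theorems above, so no sparsity has to be assumed.

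\section{Related Work}

Our starting point is \cite{all}. That paper assumes sparsity, and bounds the price of finding the relevant features by $O(k\log n)$, or by $O(kn)$ for semi-algebraic subspace juntas of fixed complexity. We prove converses to both bounds, and then go past the linear regime.

Symmetry has often been used for lower bounds. Ng \cite{ng} and Li, Zhang and Arora \cite{lza} give problems on which rotation-equivariant learners need $\Omega(n)$ and $\Omega(n^2)$ samples. Abbe and Boix-Adser\`a \cite{ab} use equivariance to limit noisy gradient descent. Ben-David and Lindenbaum \cite{bl} study the VC-dimension of transformed copies of a semi-algebraic set. Invertible affine maps have only $O(n^2)$ parameters, so counting dimensions in a single orbit cannot detect faster growth. For that we use maps between different dimensions. The observation that the rank of a parameterization bounds the VC-dimension from below goes back to Erlich et al.\ \cite{erlich}.

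Two special cases of our classification have close precedents. The first is that of \emph{linear} spaces: a nonzero finite-dimensional affine-invariant space of continuous functions consists of all polynomials up to some degree. Lee and Kondor \cite{lk} recently used this to classify probes of neural representations. The second is that of families already known to consist of \emph{polynomials of bounded degree}. Bik, Draisma and Eggermont \cite{bde} and Kazhdan and Ziegler \cite{kz} show that a form whose restrictions satisfy a nontrivial algebraic condition is built from few forms of lower degree; see \cite{bdes} for the general theory. We assume neither linearity nor any algebraic structure, and obtain the polynomials from a bound on shattering.

Section~\ref{sec:generic} uses tools from this second line of work. Its regularization procedure follows Schmidt \cite{schmidt}, Green and Tao \cite{gt}, and Ananyan and Hochster \cite{ah}. Lemmas~\ref{lem:indep} and~\ref{lem:fibers} are versions of facts in \cite{kz,ah}, which we prove in the form we need.

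\section{Preliminaries}

\paragraph{Notation.}
A \emph{classifier} is a Borel function $\R^n\to\{0,1\}$, and a \emph{score} is a function $\R^n\to\R$. The pseudo-dimension $\Pdim$ of a class of scores is the VC-dimension of the functions $(x,t)\mapsto\mathbf 1\{f(x)>t\}$. ``Smooth'' means $C^\infty$, and ``a.e.'' refers to Lebesgue measure. A \emph{form} is a homogeneous polynomial of positive degree. The empty set has infinite codimension.

\begin{definition}
A family $\F=(\F_n)_{n\ge1}$, where $\F_n$ is a class of functions on $\R^n$, is \emph{basis-free} if $f\circ W\in\F_n$ whenever $f\in\F_N$ and $W:\R^n\to\R^N$ is affine.
\end{definition}

\begin{definition}[Polynomial junta]
A function $f$ on $\R^N$ is a \emph{$(k,p)$-junta} if $f(x)=g(q_1(x),\dots,q_k(x))$ for all $x$, where the $q_i$ are real polynomials of degree at most $p$ and $g$ is arbitrary. A $(k,1)$-junta is called a \emph{$k$-subspace junta}.
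\end{definition}

We use the following two results. For a complex form $P$, let $B(P)$ be the codimension of $\{x\in\CC^N:\nabla P(x)=0\}$. Thus $B(0)=0$, and $B(P)=\infty$ for a nonzero linear form.

\begin{theorem}[Haussler \cite{haussler}]\label{thm:haussler}
Fix a probability distribution and a class of VC-dimension $d$. Any set of members that pairwise disagree with probability at least $\epsilon$ has size at most $e(d+1)(2e/\epsilon)^d$.
\end{theorem}

\begin{theorem}[Schmidt \cite{schmidt}; see also \cite{ah}]\label{thm:schmidt}
For all $e\ge2$ and $b\ge0$ there is an $h(e,b)$ such that every complex form $P$ of degree $e$ with $B(P)\le b$, in any number of variables, is a sum of at most $h(e,b)$ products of two forms of degree less than $e$.
\end{theorem}

\subsection{Counting Parameters}

We need two versions of the principle that a class cannot have more independent parameters than its VC-dimension. The first assumes no smoothness, but needs a group. Its proof is in Appendix~\ref{app:orbit}.

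\begin{lemma}\label{lem:orbit}
Let $G$ be a closed group of invertible affine maps of $\R^n$, and let $f$ be a classifier such that $\{f\circ g:g\in G\}$ has VC-dimension at most $d$. Then $H=\{g\in G: f\circ g=f\text{ a.e.}\}$ is a closed subgroup of codimension at most $d$.
\end{lemma}

The second applies to maps between different dimensions. Let $f$ be smooth on an open set $\Omega\subseteq\R^N$. For an affine map $W:\R^n\to\R^N$, define a vector space of functions on $W^{-1}(\Omega)$ by
\[
T_W(f):=\bigl\{\,y\mapsto\langle\nabla f(Wy),Vy\rangle \;:\; V:\R^n\to\R^N\text{ affine}\,\bigr\}.
\]
These are the first-order changes of $f\circ W$ as $W$ varies. Put $\tau_n(f):=\max_W\dim T_W(f)$. Composing with a projection $\R^n\to\R$ shows that $\tau_1(f)\le\tau_n(f)$.

\begin{lemma}\label{lem:local}
If $\dim T_W(f)\ge m$, then there are $y_1,\dots,y_m\in W^{-1}(\Omega)$ such that the numbers $f(W'y_i)-f(Wy_i)$ take all $2^m$ patterns of strict signs as $W'$ ranges over any neighborhood of $W$. In particular, a smooth member $f$ of a basis-free family of scores has $\tau_n(f)\le\Pdim(\F_n)$.
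\end{lemma}

\begin{proof}
Choose $m$ points whose evaluation functionals are independent on $T_W(f)$. Then $W'\mapsto(f(W'y_i))_{i\le m}$ has surjective derivative at $W$, so it maps every neighborhood of $W$ onto a neighborhood of $(f(Wy_i))_{i\le m}$.
\end{proof}

\section{Sparse Hypotheses}

We begin with distinguished features that have no distinguished units. A \emph{change of units} is a map $x\mapsto(a_ix_i+b_i)_{i\le n}$ with all $a_i>0$.

\begin{theorem}\label{thm:sparse}
Let $\HH$ be a class of classifiers on $\R^n$, of VC-dimension $d$, that is closed under changes of units. Then every $f\in\HH$ agrees a.e.\ with a function of $k\le d$ coordinates. If $\HH$ is also closed under permutations of the coordinates, then we can take $k=0$ or $k\log_2(2n/k)\le3d$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:orbit} to the group of changes of units. The Lie algebra $\mathfrak h$ of $H$ consists of vector fields $x\mapsto Dx+b$ with $D$ diagonal, and $\dim\mathfrak h\ge2n-d$. Let $V$ be the space of constant fields in $\mathfrak h$, and let $\mathfrak d$ be the space of matrices $D$ that occur. Taking brackets shows that $\mathfrak dV\subseteq V$.

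The common eigenspaces of $\mathfrak d$ partition $[n]$ into blocks $J$. There are at least $\dim\mathfrak d$ blocks, and $V$ is the direct sum of the spaces $V_J=V\cap\R^J$. Let $I=\{i:e_i\in V\}$. For each block, either $\dim V_J<|J|$ or $J\subseteq I$. Hence
\[
2n-d\le\dim\mathfrak d+\dim V\le\sum_J(1+\dim V_J)\le n+|I|.
\]
So $f$ agrees a.e.\ with a function $g$ of the $k=n-|I|\le d$ coordinates outside $I$, and $g$ depends on each of them on a set of positive measure.

For the second statement we adapt a construction of Littlestone \cite{littlestone}. Let $k\ge1$ and $L=\lfloor\log_2(n/k)\rfloor$. For each $i\le k$, pick Lebesgue density points $z^{i,0}$ of $g^{-1}(0)$ and $z^{i,1}$ of $g^{-1}(1)$ that differ only in coordinate $i$. Form $k$ disjoint groups of coordinates of $\R^n$, each indexed by $\{0,1\}^L$. For $i\le k$ and $l\le L$, define a point $x^{i,l}$ as follows. Coordinate $c$ of group $i$ equals $z^{i,c_l}_i$, and every coordinate of a group $j\ne i$ equals $z^{i,0}_j$.

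Perturb these points uniformly in small cubes. With probability tending to $1$ as the cubes shrink, the permuted copy of $f$ that reads coordinate $c^j$ from group $j$ gives $x^{i,l}$ the label $c^i_l$, for all $i$, $l$ and $c^1,\dots,c^k$. So the points are shattered and $kL\le d$. Therefore $k\log_2(2n/k)\le kL+2k\le3d$.
\end{proof}

\section{Subspace Juntas}

We now let the features be mixed. We need the classical fact that large subgroups of the rotation group contain a large standard block \cite{hsiang}. Appendix~\ref{app:lie} gives a short proof with explicit constants.

\begin{lemma}\label{lem:lie}
A subalgebra of $\so(n)$ of codimension at most $d$, where $1\le d\le n^2/20$, contains $\so(V)$ for some subspace $V$ of codimension at most $2d/n$.
\end{lemma}

\begin{theorem}\label{thm:subspace}
Let $\HH$ be a class of classifiers on $\R^n$, of VC-dimension $d$, that is closed under invertible affine maps. Then every $f\in\HH$ agrees a.e.\ with a $k$-subspace junta, where $k\le20d/n$. If $d\le n^2/20$, we can take $k\le2d/n$.
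\end{theorem}

\begin{proof}
If $d>n^2/20$, take $k=n$. If $d=0$, then $f$ is translation-invariant and hence constant. Otherwise apply Lemma~\ref{lem:orbit} with $G=GL_n(\R)$, and let $\mathfrak h$ be the Lie algebra of $H$. By Lemma~\ref{lem:lie} applied to $\mathfrak h\cap\so(n)$, we have $\so(V)\subseteq\mathfrak h$ for some $V$ of codimension at most $2d/n\le n/10$.

The traceless symmetric matrices on $V$ form an irreducible $\so(V)$-module of dimension greater than $d$. It meets $\mathfrak h$ nontrivially, so it lies in $\mathfrak h$. Thus $H$ contains $SL(V)$, acting as the identity on $V^\perp$. By Fubini's theorem, for a.e.\ $x$ we have $f(gx)=f(x)$ for almost every $g\in SL(V)$. Since $SL(V)$ is transitive on $V\setminus\{0\}$, the function $f$ is a.e.\ constant on almost every coset of $V$.
\end{proof}

For example, an affine-invariant class containing the cylinder $\{x_1^2+\dots+x_k^2<1\}$ has VC-dimension at least $kn/20$. So the $kn$ term in the bound of \cite{all} for semi-algebraic subspace juntas of degree at least $2$ is necessary, and that bound in turn shows that Theorem~\ref{thm:subspace} is tight up to a constant.

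In a basis-free family, one dimension controls all the others. We prove this in Appendix~\ref{app:gap}.

\begin{corollary}\label{cor:gap}
Let $\F$ be a basis-free family of classifiers, and suppose that $d=\VCdim(\F_n)\le n^2/20$ for some $n$. Then every member of $\F$, in every dimension, agrees a.e.\ with a $\lfloor2d/n\rfloor$-subspace junta.
\end{corollary}

\paragraph{Null sets.}
Call a classifier \emph{regular} if $S=f^{-1}(1)$ is the interior of its closure. For regular classifiers, ``a.e.'' can be dropped from Theorems~\ref{thm:sparse} and~\ref{thm:subspace} and Corollary~\ref{cor:gap}. Indeed, if $S+v$ and $S$ agree a.e., then the open set $S+v$ lies in the closure of $S$, and hence in $S$. The same holds for $-v$.

\section{Polynomial Juntas}

Once the VC-dimension exceeds $n^2+n$, Lemma~\ref{lem:orbit} says nothing. Sparsity nevertheless persists at every finite level.

A \emph{smooth boundary point} of a classifier $f$ is a point near which, in suitable affine coordinates $(x,t)$, we have $f=1$ below and $f=0$ above a smooth graph $t=\varphi(x)$ through the point. For semi-algebraic classifiers, including ReLU networks, this describes the interface between the two classes outside a set of codimension $2$.

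\begin{theorem}\label{thm:main}
For all integers $n\ge1$ and $p\ge0$ there is a $k=k(n,p)$ such that the following holds for every basis-free family $\F$.
\begin{enumerate}
\item[(a)] If $\F$ consists of real-analytic scores and $\Pdim(\F_n)<\binom{n+p+1}{n}$, then every member of $\F$, in every dimension, is a $(k,p)$-junta.
\item[(b)] If $\F$ consists of classifiers and $\VCdim(\F_{n+1})<\binom{n+p+1}{n}$, then the smooth boundary points of every member $f$ have a dense, relatively open subset with the following property. Near each of its points, $f$ agrees off the boundary with a $(k+1,p)$-junta.
\end{enumerate}
\end{theorem}

The proof uses only substitutions from $\R^n$ in (a), and from $\R^{n+1}$ in (b). In particular, for $n=1$ part (a) needs only the substitutions $x_i=a_it+b_i$, which copy and rescale a feature without any mixing.

\begin{corollary}\label{cor:growth}
Let $\F$ be a basis-free family of real-analytic scores, not all constant. Either $\Pdim(\F_1)=\infty$, or there is a least $p\ge1$ such that $\F$ consists of $(k,p)$-juntas for some fixed $k$. In the latter case $\Pdim(\F_n)\ge\binom{n+p}{p}$ for every $n$.
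\end{corollary}

\begin{proof}
If $\Pdim(\F_1)$ is finite, apply (a) with $n=1$ and a large degree. For the lower bound, apply (a) with $p-1$ in place of $p$.
\end{proof}

Conversely, a $(k,p)$-junta is a $k$-subspace junta in the vector of monomials of degree at most $p$. So when the outer function $g$ is semi-algebraic of fixed complexity, the bound of \cite{all} gives VC-dimension $O(n^p)$ for fixed $k$ and $p$.

\subsection{From Lines to Polynomials}

\begin{lemma}\label{lem:ode}
Let $f$ be smooth on a nonempty open set $\Omega\subseteq\R^N$, with $\tau_1(f)\le d$ and $d\ge1$. Then there are $a\in\Omega$, a nonempty open set $U\subseteq\Omega$, and a smooth function $G$ such that
\[
f(x)=G\bigl(P_1(x-a),\dots,P_{d-1}(x-a)\bigr)\qquad\text{for }x\in U,
\]
where $P_j$ is the degree-$j$ term of the Taylor series of $f$ at $a$.
\end{lemma}

\begin{proof}
On $\Omega\times\R^N$, let $u_j(x,v)$ be the $j$th derivative of $t\mapsto f(x+tv)$ at $t=0$. The differential of $u_j$ at $(x,v)$, applied to $(\dot x,\dot v)$, is the $j$th derivative at $0$ of the function
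\[
t\mapsto\langle\nabla f(x+tv),\dot x+t\dot v\rangle .
\]
This function lies in $T_W(f)$ for $W(t)=x+tv$. Thus all the differentials $du_j$ factor through one linear map into a space of dimension at most $d$, and at every point they span a space of dimension at most $d$.

Let $r\le d$ be the largest integer such that $du_0,\dots,du_{r-1}$ are independent at some point $(a,v_0)$. If $r=0$ then $f$ is locally constant and we are done. Otherwise $(u_0,\dots,u_{r-1})$ is a submersion near $(a,v_0)$. By maximality, $du_r$ lies in the span of $du_0,\dots,du_{r-1}$ there. So $u_r=\Phi(u_0,\dots,u_{r-1})$ on a neighborhood of $(a,v_0)$, for some smooth $\Phi$.

Choose $\epsilon>0$ and an open ball around $v_0$ such that $(a+tv,v)$ stays in this neighborhood for all $v$ in the ball and $0\le t\le\epsilon$. The function $\psi(t)=f(a+tv)$ satisfies $\psi^{(j)}(t)=u_j(a+tv,v)$. So for every such $v$ it solves the same equation,
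\[
\psi^{(r)}=\Phi(\psi,\psi',\dots,\psi^{(r-1)}).
\]
By uniqueness and smooth dependence on initial conditions, $f(a+\epsilon v)$ is a smooth function of $u_0(a,v),\dots,u_{r-1}(a,v)$. The first of these is the constant $f(a)$. With $x=a+\epsilon v$, the others are $j!\,\epsilon^{-j}P_j(x-a)$.
\end{proof}

\subsection{Generic Features}\label{sec:generic}

\begin{definition}
A list $q=(q_1,\dots,q_s)$ of real forms is \emph{$b$-generic} if $B(\sum_i\lambda_iq_i)>b$ for every nonzero $\lambda\in\CC^s$ that is supported on forms of a single degree. Its \emph{critical locus} $\Sigma(q)\subseteq\CC^N$ is the set where $\nabla q_1,\dots,\nabla q_s$ are linearly dependent.
\end{definition}

A sublist of a $b$-generic list is $b$-generic. Any list can be made generic at a cost that does not depend on the number of variables.

\begin{lemma}\label{lem:regularize}
For all $m,e$ and every function $b:\mathbb N\to\mathbb N$, there is a $k$ with the following property. Any $m$ real forms of degree at most $e$, in any number of variables, lie in $\R[q_1,\dots,q_s]$ for some $b(s)$-generic list of $s\le k$ real forms of degree at most $e$.
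\end{lemma}

\begin{proof}
Start with the given list. If the current list is not $b(s)$-generic, take a combination $P=\sum_j\lambda_jq_j$ with $B(P)\le b(s)$, scaled so that some $\lambda_i=1$. If $P$ is linear, then $P=0$. Otherwise Theorem~\ref{thm:schmidt} writes $P$ as a sum of boundedly many products of forms of lower degree. Taking real parts expresses $q_i$ through the other $q_j$ and the real and imaginary parts of these factors. Delete $q_i$ and add those parts to the list.

Record a list by the vector that counts its forms of degrees $e,e-1,\dots,1$. Each step decreases this vector lexicographically, so there is no infinite sequence of steps. Each vector has finitely many possible successors, independently of the number of variables. By K\"onig's lemma only finitely many vectors can be reached from the finitely many initial ones.
\end{proof}

The next two lemmas use standard facts about complex affine varieties. Every component of the zero set of $s$ polynomials has codimension at most $s$. If two irreducible varieties meet, the codimension of their intersection is at most the sum of their codimensions. Every component of a cone contains the origin. A nonempty Zariski-open subset of an irreducible variety is connected and dense. Finally, if the variables are given positive integer weights, then replacing an ideal by the ideal of its top-weight parts preserves the dimension, since it preserves the weighted Hilbert function.

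Let $q_i$ have degree $e_i$, and fix $n\ge0$. For $w=(w_0,\dots,w_n)\in(\CC^N)^{n+1}$, expand
\begin{equation}\label{eq:expand}
\nabla q_i(y_0w_0+\dots+y_nw_n)=\sum_{|\alpha|=e_i-1}c_{i\alpha}(w)\,y^\alpha .
\end{equation}
This defines $M=\sum_i\binom{n+e_i-1}{n}$ vectors $c_{i\alpha}(w)\in\CC^N$.

\begin{lemma}\label{lem:indep}
If $q$ is $b$-generic, then the set $Z$ of all $w$ for which the $M$ vectors $c_{i\alpha}(w)$ are linearly dependent has codimension greater than $b-M$. In particular, taking $n=0$, the codimension of $\Sigma(q)$ is greater than $b-s$.
\end{lemma}

\begin{proof}
Suppose $Z$ is nonempty, of codimension $\kappa$. Consider the pairs $(w,[\lambda])$, with $[\lambda]\in\mathbb P^{M-1}$, such that $\sum\lambda_{i\alpha}c_{i\alpha}(w)=0$. They form a variety that maps onto $Z$. Counting dimensions of its fibers over $\mathbb P^{M-1}$, we find $\lambda\ne0$ for which
\[
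Y=\Bigl\{w:\sum_{i,\alpha}\lambda_{i\alpha}c_{i\alpha}(w)=0\Bigr\}
\]
is nonempty and has codimension less than $\kappa+M$.

The vector $c_{i\alpha}$ is homogeneous of degree $\alpha_j$ in $w_j$. Give the coordinates of $w_j$ a positive integer weight $\omega_j$, chosen so that different $\alpha$ have different weights $\sum_j\omega_j\alpha_j$. Fix the heaviest $\alpha$ for which some $\lambda_{i\alpha}\ne0$, and put
\[
P=\sum_i\lambda_{i\alpha}q_i,\qquad c(w)=\sum_i\lambda_{i\alpha}c_{i\alpha}(w).
\]
Only forms of degree $|\alpha|+1$ occur in $P$, so $B(P)>b$.

Each coordinate of $c$ is either zero or the top-weight part of a polynomial vanishing on $Y$. Hence the cone $\{c=0\}$ is nonempty and has codimension less than $\kappa+M$. Its components contain the origin, so it meets the diagonal $\{w_0=\dots=w_n\}\cong\CC^N$ in a set of codimension less than $\kappa+M$ within the diagonal. By \eqref{eq:expand}, $c(x,\dots,x)$ is a multinomial coefficient times $\nabla P(x)$. Therefore $b<B(P)<\kappa+M$.
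\end{proof}

Write $dq$ for $dq_1\wedge\dots\wedge dq_s$. Outside $\Sigma(q)$, the equation $dP\wedge dq=0$ says that $\nabla P$ lies in the span of the $\nabla q_i$.

\begin{lemma}\label{lem:fibers}
Suppose that $\Sigma(q)$ has codimension greater than $2s$. Then every polynomial $P$ with $dP\wedge dq=0$ is constant on each fiber of $q:\CC^N\to\CC^s$.
\end{lemma}

\begin{proof}
Let $X=q^{-1}(z)$ be nonempty, and consider the cone
\[
C=\{(x,t)\in\CC^{N+1}:q_i(x)=z_it^{e_i}\text{ for all }i\}.
\]
Its components have codimension at most $s$ and contain the origin. Two distinct components would therefore meet in codimension at most $2s$, and hence at a point with $x\notin\Sigma(q)$. But $C$ is nonsingular at such a point. So $C$ is irreducible. Its open subset $\{t\ne0\}$ is isomorphic to $X\times(\CC\setminus\{0\})$, so $X$ is irreducible too.

Since $X$ has codimension at most $s$, it is not contained in $\Sigma(q)$. Thus $X\setminus\Sigma(q)$ is a connected manifold, dense in $X$, along which $dP$ vanishes.
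\end{proof}

\subsection{Bounding the Degree}

\begin{lemma}\label{lem:degree}
For all $n\ge1$ and $p\ge0$ there is a $k$ such that the following holds. Let $f$ be smooth on a nonempty open set $\Omega\subseteq\R^N$, with $\tau_n(f)<\binom{n+p+1}{n}$. Then there are $a\in\Omega$, a nonempty open set $U\subseteq\Omega$, and a list $q$ of $s\le k$ real forms of degree at most $p$, such that $\Sigma(q)$ has codimension greater than $2s$ and
\[
\nabla f(x)\in\operatorname{span}\{\nabla q_1(x-a),\dots,\nabla q_s(x-a)\}\qquad\text{for }x\in U.
\]
\end{lemma}

\begin{proof}
Let $d=\binom{n+p+1}{n}$. Since $\tau_1(f)\le d$, Lemma~\ref{lem:ode} applies. Translate so that $a=0$. Apply Lemma~\ref{lem:regularize} to $P_1,\dots,P_{d-1}$ with
\[
b(s)=2s+s\binom{n+d}{n}.
\]
This gives a $b(s)$-generic list $q$ of $s\le k(n,p)$ forms of degree at most $d$, such that $f$ is a smooth function of $q$ on $U$. Hence $\nabla f=\sum_i\gamma_i\nabla q_i$ on $U$, with smooth coefficients $\gamma_i$.

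We claim that $\gamma_i$ vanishes on $U$ whenever $e_i>p$. Suppose not. Since $b(s)\ge M$, Lemma~\ref{lem:indep} shows that the vectors in \eqref{eq:expand} are independent for a dense set of real $w$. Choose such a $w$ with $w_0\in U$ and $\gamma_i(w_0)\ne0$. Set $y_0=1$ and
\[
W(y)=w_0+y_1w_1+\dots+y_nw_n .
\]
Given $\alpha$ with $|\alpha|=e_i-1$, choose $u\in\R^N$ that has inner product $1$ with $c_{i\alpha}(w)$ and is orthogonal to the other $M-1$ vectors. Then
\[
\langle\nabla f(Wy),u\rangle=\gamma_i(Wy)\,y^\alpha .
\]
Taking $V(y)=y_ju$ for $j=0,\dots,n$ shows that $T_W(f)$ contains $\gamma_i(Wy)$ times every monomial of degree at most $e_i$ in $y_1,\dots,y_n$. These functions are independent, because $\gamma_i(Wy)\ne0$ near $y=0$. So $\tau_n(f)\ge\binom{n+e_i}{n}\ge d$, a contradiction.

We may therefore delete the forms of degree greater than $p$. The remaining list is still $b(s)$-generic, so by Lemma~\ref{lem:indep} its critical locus has codimension greater than $b(s)-s\ge2s$.
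\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $f\in\F_N$. By Lemma~\ref{lem:local}, we can apply Lemma~\ref{lem:degree} with $\Omega=\R^N$. Translate so that $a=0$. We have $df\wedge dq=0$ on $U$, and hence on all of $\R^N$ by analyticity. Let $\sum_jP_j$ be the Taylor series of $f$ at $0$. The terms $dP_j\wedge dq$ have homogeneous coefficients, of different degrees for different $j$, so each term vanishes. By Lemma~\ref{lem:fibers}, every $P_j$ is constant on the fibers of $q$.

Now suppose that $q(x)=q(x')$. The analytic functions $t\mapsto f(tx)$ and $t\mapsto f(tx')$ have the same Taylor coefficients $P_j(x)=P_j(x')$ at $0$. So they agree on all of $\R$, and $f(x)=f(x')$. Thus $f$ is a function of $q$.

(b) Near a smooth boundary point, write the boundary as $t=\varphi(x)$ for $x$ in a small open set $\Omega$. Suppose that $\dim T_W(\varphi)\ge m$, and take $y_1,\dots,y_m$ from Lemma~\ref{lem:local}. The classifiers $(y,t)\mapsto f(W'y,t)$ belong to $\F_{n+1}$, and they shatter the points $(y_i,\varphi(Wy_i))$. Hence $\tau_n(\varphi)\le\VCdim(\F_{n+1})$.

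Apply Lemma~\ref{lem:degree} to $\varphi$ on any nonempty open subset of $\Omega$. At some point of the resulting set $U$, the map $x\mapsto q(x-a)$ is a submersion. Near that point $\varphi(x)=G(q(x-a))$ for a smooth $G$, and so $f(x,t)=\mathbf 1\{t<G(q(x-a))\}$ near the graph and off it. The boundary points with such a description form a relatively open set, which we have just shown to be dense.
\end{proof}

\subsection{Limits of the Theorem}

\begin{claim}
The threshold in Theorem~\ref{thm:main}(a) cannot be raised by $1$.
\end{claim}

\begin{proof}
The polynomials of degree at most $p+1$ form a basis-free family with $\Pdim(\F_n)=\binom{n+p+1}{n}$. For $p=0$ they are not all constant. For $p\ge1$, suppose that $P=\sum_{i\le N}x_i^{p+1}$ is a $(k,p)$-junta, with $k$ fixed and $N$ large. Apply Lemma~\ref{lem:regularize}, with $b(s)=s+1$, to the homogeneous parts of the $k$ polynomials. Then $P$ is a function of the resulting list $q$. Since $B(P)=N$, and no member of $q$ has degree $p+1$, the list $(q,P)$ is also $(s+1)$-generic. By Lemma~\ref{lem:indep} it is a submersion at some real point. So $P$ is not constant on the fibers of $q$, a contradiction.
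\end{proof}

\begin{claim}
There is a basis-free family of semi-algebraic classifiers with $\VCdim(\F_n)=O(n^2\log n)$ that does not consist of $(k,p)$-juntas for any fixed $k$ and $p$.
\end{claim}

\begin{proof}
Let $f_N$ be the indicator of the union of the open balls of radius $1/2$ around the standard basis vectors $e_1,\dots,e_N$. Let $\F$ consist of all functions $f_N\circ W$. The image of $W:\R^n\to\R^N$ spans a space $L$ of dimension at most $n+1$. If the image meets the $i$th ball, then the projection of $e_i$ onto $L$ has squared length greater than $3/4$. These squared lengths sum to $\dim L$, so at most $2(n+1)$ balls are met. Thus $f_N\circ W$ indicates a union of $O(n)$ sets $\{Q<\ell_j\}$, with one quadratic $Q$ and affine functions $\ell_j$. These conditions are linear in $O(n^2)$ parameters, so \cite[Theorem 8.3]{anthony} gives the VC bound.

Suppose that $f_N$ is a $(k,p)$-junta, with $N$ large. Apply Lemma~\ref{lem:regularize}, with $b(s)=s+2$, to $\|x\|^2$ and the homogeneous parts of the $k$ polynomials. Some $x_i$ is outside the span of the linear members of the resulting list $q$, and then $(q,x_i)$ is $(s+2)$-generic. Its critical locus has codimension at least $2$, so it misses a point $x$ of the $i$th sphere. Since $f_N$ is constant on the fibers of $q$, the normal $x-e_i$ lies in the span of the $\nabla q_j(x)$. So does $x$, because $\|x\|^2\in\R[q]$. Hence so does $e_i$, contrary to the choice of $x$.
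\end{proof}

\section{Out-of-Distribution Generalization}

We return to the question that motivated sparsity. As in \cite{all}, we measure overlap by the weight ratio of \cite{bsu},
\[
\rho_{\D,\D'}(\epsilon):=\inf\Bigl\{\frac{\Pr_\D[E]}{\Pr_{\D'}[E]}\;:\;\Pr\nolimits_{\D'}[E]\ge\epsilon\Bigr\}.
\]
For a list $A$ of functions on $\R^N$, let $\D_A$ be the joint distribution of their values when $x\sim\D$. We make the usual measurability assumptions of PAC learning.

\begin{theorem}\label{thm:ood}
Let $\HH$ be a class of classifiers on $\R^N$ of finite VC-dimension $d\ge1$. In each of the following cases we can assign to every $h\in\HH$ a list $\Feat(h)$ of the stated kind.
\begin{enumerate}
\item[(i)] If $\HH$ consists of regular classifiers and is closed under changes of units, at most $d$ coordinates.
\item[(ii)] If $\HH$ consists of regular classifiers and is closed under invertible affine maps, at most $20d/N$ linear forms.
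\item[(iii)] If $\HH=\{\mathbf 1\{F>0\}:F\in\F_N\}$ for a family as in Theorem~\ref{thm:main}(a), at most $k(n,p)$ polynomials of degree at most $p$.
\end{enumerate}
The assignment has the following property, for an absolute constant $C$. Let $f\in\HH$, let $\D$ be any distribution on $\R^N$, let $\epsilon,\delta\in(0,1/2]$ and $r\in(0,1]$, and draw
\[
m\ge\frac{Cd}{r\epsilon}\log\frac1{\delta r\epsilon}
\]
independent samples from $\D$. With probability at least $1-\delta$, every $h\in\HH$ that agrees with $f$ on the samples satisfies $\Pr_{x\sim\D'}[h(x)\ne f(x)]\le\epsilon$ for all $\D'$ such that $\rho_{\D_A,\D'_A}(\epsilon)\ge r$, where $A=\Feat(h)\cup\Feat(f)$.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:sparse}, \ref{thm:subspace} and~\ref{thm:main} give lists such that $h(x)$ is determined by the values of $\Feat(h)$ at $x$, for every $x$. This dependence is Borel, since the open set $h^{-1}(1)$ has a $\sigma$-compact image. So $\{h\ne f\}$ is an event about the values of $A$.

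The rest is the argument of \cite{all}. If this event has probability at least $\epsilon$ under $\D'$, then it has probability at least $r\epsilon$ under $\D$. By the theorem of Blumer et al.\ \cite{blumer}, with probability at least $1-\delta$ no hypothesis with that much error under $\D$ is consistent with the samples.
\end{proof}

In (i) and (ii), regularity is unnecessary when both distributions have densities. In (iii), neither the number nor the degree of the features depends on $N$. As in \cite{all}, the overlap condition involves the features of the learned hypothesis as well as those of the target.

\section{Open Problems}

We have shown that invariance and learnability together force sparsity, and that the growth of the sample complexity limits the kind of features involved. Several questions remain.

\paragraph{The number of features.}
Lemma~\ref{lem:regularize} makes $k(n,p)$ enormous, whereas Lemma~\ref{lem:ode} and Theorem~\ref{thm:subspace} have linear bounds. Do polynomially many features, in terms of $\binom{n+p+1}{n}$, suffice in Theorem~\ref{thm:main}?

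\paragraph{Smoothness.}
Corollary~\ref{cor:gap} holds for all Borel classifiers. Does a local form of Theorem~\ref{thm:main} hold for merely continuous scores when $p\ge2$?

\paragraph{Features that are never mixed.}
Suppose that a family is closed only under permuting, copying, freezing and rescaling features. Theorem~\ref{thm:main}(a) still applies with $n=1$, but $\sum_ix_i^2$ now generates a family of linear growth. Does growth $o(n^{p+1})$, for $p\ge1$, force features whose monomials each involve at most $p$ variables?

\section{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Proof of Lemma~\ref{lem:orbit}}\label{app:orbit}

The idea, familiar from work on Hilbert's fifth problem, is that a small motion cannot have a negligible effect if a power of it has a large one.

\begin{proof}
Let $\mu$ be the probability measure with density proportional to $(1+\|x\|)^{-n-1}$, and put $\dist(g,g')=\mu\{f\circ g\ne f\circ g'\}$. Affine maps from a compact subset of $G$ change $\mu$ by at most a constant factor in either direction. Approximating $f$ in $L^1(\mu)$ by bounded continuous functions therefore shows that $\dist$ is continuous, so $H$ is a closed subgroup. Fix a compact neighborhood $K$ of the identity. There is a constant $C$ such that, for $h\in H$ and $u\in K$,
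\[
\dist(hg,g')=\dist(g,g'),\qquad C^{-1}\dist(g,g')\le\dist(gu,g'u)\le C\dist(g,g').
\]

Let $\mathfrak m$ be a complement to the Lie algebra of $H$ in that of $G$, and let $r=\dim\mathfrak m\ge1$. Choose $t>0$ such that $e^X\in K\setminus H$ for all $X\in\mathfrak m$ with $0<\|X\|\le t$. By compactness, $\dist(e^X,1)\ge c>0$ when $t/2\le\|X\|\le t$. For $0<\|X\|\le t$ and $j=\lfloor t/\|X\|\rfloor$, the triangle inequality gives
\[
c\le\dist(e^{jX},1)\le\sum_{i=0}^{j-1}\dist(e^Xe^{iX},e^{iX})\le Cj\dist(e^X,1).
\]
Hence $\dist(e^X,1)\ge c\|X\|/(Ct)$.

For small $X,X'\in\mathfrak m$, the inverse function theorem lets us write $e^Xe^{-X'}=he^Y$, where $h\in H$ and $Y\in\mathfrak m$ depend smoothly on $(X,X')$. We have $Y=0$ when $X=X'$, and the derivative of $Y$ at the origin is $(X,X')\mapsto X-X'$. So $\|Y\|\ge\|X-X'\|/2$ near the origin, and
\[
\dist(e^X,e^{X'})\ge C^{-1}\dist(e^Y,1)=\Omega(\|X-X'\|).
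\]
As $\epsilon\to0$, the class thus contains $\Omega(\epsilon^{-r})$ functions at pairwise distance at least $\epsilon$. Theorem~\ref{thm:haussler} gives $r\le d$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lie}}\label{app:lie}

\begin{proof}
We first show that a proper subalgebra $\mathfrak k\subset\so(N)$ that acts irreducibly on $\R^N$ has codimension $r\ge N(N-2)/8$. Use the Frobenius inner product. Let $(X_c)$ and $(Y_a)$ be orthonormal bases of $\mathfrak k$ and $\mathfrak k^\perp$, and note that $[\mathfrak k,\mathfrak k^\perp]\subseteq\mathfrak k^\perp$. The symmetric matrix $\sum_aY_a^\top Y_a$ commutes with $\mathfrak k$ and has trace $r$, so it equals $(r/N)I$. Therefore
\[
S:=\sum_{a,b}\|[Y_a,Y_b]\|^2\le4\sum_{a,b}\|Y_aY_b\|^2=\frac{4r^2}{N}.
\]
Also
\[
\sum_{c,b}\|[X_c,Y_b]\|^2=\sum_{a,b,c}\langle[X_c,Y_b],Y_a\rangle^2=\sum_{a,b,c}\langle X_c,[Y_b,Y_a]\rangle^2\le S.
\]
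The Killing form of $\so(N)$ is $(N-2)\operatorname{tr}(XY)$, so the two displayed sums add up to $(N-2)r$. Thus $(N-2)r\le8r^2/N$, as required.

Now let $\mathfrak h\subseteq\so(n)$ have codimension at most $d$. Decompose $\R^n$ orthogonally into $\mathfrak h$-irreducible subspaces of dimensions $n_i$. Let $V$ be a largest one, of dimension $N$. Then
\[
d\ge\sum_{i<j}n_in_j=\frac12\Bigl(n^2-\sum_in_i^2\Bigr)\ge\frac{n(n-N)}2,
\]
so $n-N\le2d/n$. Since $1\le d\le n^2/20$, we have $n\ge5$ and $N\ge0.9n$. It follows that $N\ge5$ and $d<N(N-2)/8$.

The subalgebra $\mathfrak h\cap\so(V)$ has codimension at most $d$ in $\so(V)$, so it is nonzero. The restriction of $\mathfrak h$ to $V$ contains it and is irreducible, so by the first part this restriction is all of $\so(V)$. Then $\mathfrak h\cap\so(V)$ is a nonzero ideal of the simple algebra $\so(V)$, and hence equals it.
\end{proof}

\section{Proof of Corollary~\ref{cor:gap}}\label{app:gap}

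\begin{proof}
Let $k=\lfloor2d/n\rfloor$, so that $2k+1\le n$, and let $f\in\F_N$. It is enough to show that the vectors $\int f\nabla\phi$, over smooth compactly supported $\phi$, span a space of dimension at most $k$. The weak derivative of $f$ then vanishes in every direction orthogonal to that space.

Fix $u_0,\dots,u_k\in\R^N$ and a smooth, compactly supported probability density $\psi$ on $\R^{k+1}$. Define
\[
D(x)=\int f\Bigl(x+\sum_js_ju_j\Bigr)\nabla\psi(s)\,ds\;\in\R^{k+1}.
\]
Given $x_0,\dots,x_k\in\R^N$, consider the function $(t,s)\mapsto f(\sum_it_ix_i+\sum_js_ju_j)$, where $\sum_it_i=1$. It has $2k+1$ free variables, and adding dummy variables puts it in $\F_n$. By Theorem~\ref{thm:subspace}, it is a.e.\ invariant under translations by a subspace of codimension at most $k$. That subspace contains a nonzero vector $\sigma$ of the $(k+1)$-dimensional $s$-space. Hence $\langle\sigma,D(\sum_it_ix_i)\rangle=0$ for almost every $t$.

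Consequently, for every $x=(x_0,\dots,x_k)$ and almost every $(k+1)\times(k+1)$ matrix $T$ with row sums $1$, we have
\[
\det\bigl(D(z_0),\dots,D(z_k)\bigr)=0\qquad\text{at }z=Tx.
\]
By Fubini's theorem, some invertible $T$ works for almost every $x$. So the determinant vanishes for almost every $z$. Multiply it by $\prod_i\phi_i(z_i)$ and integrate, using multilinearity, and then shrink $\psi$ to a point mass at $0$. This yields
\[
\det\Bigl(\bigl\langle\textstyle\int f\nabla\phi_i,\;u_j\bigr\rangle\Bigr)_{0\le i,j\le k}=0.
\]
The $u_j$ were arbitrary, so any $k+1$ of the vectors $\int f\nabla\phi$ are linearly dependent.
\end{proof}

\end{document}
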